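# Optimal private release of cuts with the log-determinant sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the release of a synthetic graph that preserves all cuts of a sensitive graph under edge-level differential privacy. For $n$ vertices and total weight $m$, the algorithm of Eliáš, Kapralov, Kulkarni and Lee has additive error $O(\sqrt{mn/\epsilon}\,\log^2(n/\delta))$ and needs $\delta>0$, while their lower bound is $\Omega(\sqrt{mn/\epsilon})$. We show that for all $\epsilon\le 1$ and $0\le\delta\le\epsilon/n$ the optimal error is
$$\Theta\Bigl(\min\Bigl\{m,\ \sqrt{\tfrac{mn}{\epsilon}\ln\bigl(e+\tfrac{n^2}{\epsilon m}\bigr)},\ \tfrac{n^{3/2}}{\epsilon}\Bigr\}\Bigr).$$
We attain it in polynomial time whenever $\delta\ge\epsilon/\mathrm{poly}(n)$. Under pure privacy, we attain it in polynomial time when $\epsilon m\ge n^{1+\Omega(1)}$, and within a factor $O(\ln^{1/4}n)$ otherwise. The main tool is a Gaussian distribution whose precision matrix has a hidden random diagonal, drawn according to a log-determinant potential. The curvature of its log-likelihood in the weight of an edge is bounded below in terms of only two coordinates of the output. As a consequence, a sparse perturbation of the input makes the whole adaptive algorithm purely private.

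## 1 Introduction

Private data release is a basic problem in the theory of private learning. A curator replaces a sensitive data set by a synthetic one on which every hypothesis in a given class has nearly the same empirical loss. Learning algorithms can then be run on the synthetic data at no further cost in privacy. General methods are known [11, 12], but they search through the whole class, which is usually exponentially large.

Relational data give a central example. The task is as follows: (i) the curator holds a weighted graph with $n$ vertices and total weight at most $m$, (ii) the curator publishes another weighted graph, whose distribution barely changes when one unit of weight is added to the input, and (iii) the error is the largest difference between the two graphs over all $2^n$ cuts. One such release supports max-cut, bisection and correlation clustering with two clusters. By Grothendieck's inequality, it also preserves the linear loss of every matrix predictor of bounded max-norm.

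Gupta, Roth and Ullman [10] obtain error $O(n^{3/2}/\epsilon)$ in polynomial time (see also [4]), and error $\tilde O(\sqrt{mn/\epsilon})$ in exponential time. Eliáš et al. [8] give a polynomial-time $(\epsilon,\delta)$-private algorithm with error $O(\sqrt{mn/\epsilon}\,\log^2(n/\delta))$, and prove a lower bound of $\Omega(\sqrt{mn/\epsilon})$. For $m_0$ edges of arbitrary weight, Liu, Upadhyay and Zou [15] show that the error is $\sqrt{m_0n}/\epsilon$ up to polylogarithmic factors. Allowing multiplicative error leads to a different problem [1], which we do not treat.

Two questions have remained. The first is the true order of the error. The second is whether a rate of this kind can be reached efficiently under pure privacy, that is, with $\delta=0$. The polynomial-time pure guarantees for cuts that we know of are of order $n^{3/2}/\epsilon$ [10] or at least linear in the number of edges [15]. A recent theorem of Fitzsimons [9] on general queries gives $O(\sqrt{mn\ln n/\epsilon})$ under pure privacy, but its mechanism is not efficient.

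In this paper, we answer the first question up to constant factors and the second in the affirmative.

We work with private multiplicative weights [10, 11, 12], which needs in each round a private sample of a cut on which the current synthetic graph is wrong. Eliáš et al. replace this cut by a Gaussian vector whose covariance solves a semi-definite program with a log-determinant regularizer. We keep their architecture. The obstacle to pure privacy is that one edge moves all the Lagrange multipliers of the program, in a nonlinear way. We therefore draw the multipliers at random and never reveal them. Once they are integrated out, the effect of an edge can be bounded in terms of its two endpoints.

Our contributions are the following.

1. We prove a lower bound that is stronger than that of [8] by a factor of up to $\sqrt{\ln n}$. This factor is needed even for unweighted graphs.
2. We show that a sparse perturbation of the input gives pure privacy to any mechanism with a semi-convex log-likelihood. We then construct an efficient sampler with this property.
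3. We obtain a purely private polynomial-time algorithm that matches the lower bound when $\epsilon m\ge n^{1+\Omega(1)}$. For sparser graphs it loses a factor of at most $O(\ln^{1/4}n)$. We remove this factor if either $\delta\ge\epsilon/\mathrm{poly}(n)$ or exponential time is allowed, but we do not know how to remove it otherwise.
4. For graphs with $m_0\ge n$ edges of arbitrary weight, we show that the optimal error is $\Theta(\sqrt{m_0n}\,\ln(en^2/m_0)/\epsilon)$.

## 2 Problem setting

We fix the notation, state the problem for matrices, and then relate it to graphs.

### 2.1 Notations

We write $X\bullet Y=\sum_{i,j}X_{ij}Y_{ij}$, $\|X\|_1=\sum_{i,j}|X_{ij}|$ and $v_+=\max\{v,0\}$. The Frobenius norm is $\|X\|_{\rm Fr}$. Throughout, $N=2n$. For $M\in\mathbb R^{n\times n}$, let
$$\mathrm{sym}(M)=\begin{bmatrix}0&M\\ M^{\mathsf T}&0\end{bmatrix},\qquad \|M\|_\square=\max_{x,y\in[-1,1]^n}x^{\mathsf T}My .$$
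The maximum is attained at sign vectors. Let $\|M\|_{\rm sdp}$ be the maximum of $\sum_{i,j}M_{ij}\langle u_i,v_j\rangle$ over vectors in the unit ball of a Hilbert space. This is the value of a semi-definite program, and Grothendieck's inequality (see [2]) gives
$$\|M\|_\square\le\|M\|_{\rm sdp}\le2\|M\|_\square. \tag{1}$$

A standard Laplace variable has density $e^{-|v|}/2$. A *$\rho$-sparse Laplace matrix* is an $n\times n$ matrix with independent entries, each of which is standard Laplace with probability $\rho$ and zero otherwise.

**Lemma 2.1.** *If $\Xi$ is a $\rho$-sparse Laplace matrix and $\mu\ge\max\{n,\rho n^2\}$, then $\mathbb E\|\Xi\|_\square\le4\sqrt{\mu n}$.*

*Proof.* For $|\theta|\le1/2$ we have $\mathbb Ee^{\theta\Xi_{ij}}=1+\rho\theta^2/(1-\theta^2)\le e^{2\rho\theta^2}$. Summing over the $4^n$ pairs of sign vectors gives $\theta\,\mathbb E\|\Xi\|_\square\le n\ln4+2\mu\theta^2$ for $0<\theta\le 1/2$. Take $\theta=\frac12\sqrt{n/\mu}$. ∎

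### 2.2 Private cut release problem

The problem is specified by a pair $(n,m)$. The input is a non-negative matrix $A\in\mathbb R^{n\times n}$ with $\|A\|_1\le m$, and the output is a non-negative matrix $H$. The *error* of an algorithm is $\sup_A\mathbb E\|H-A\|_\square$.

An algorithm is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr\nolimits_A[H\in S]\le e^\epsilon\Pr\nolimits_{A'}[H\in S]+\delta$$
for every event $S$ and all inputs with $\|A-A'\|_1\le1$. When $\delta=0$ we say $\epsilon$-DP. We assume $0<\epsilon\le1$. We use the standard facts on the Laplace mechanism, composition, group privacy and post-processing [7]. Running time counts operations on real numbers, and "polynomial" means polynomial in $n$ and $\ln(1/\epsilon)$.

Our results are stated in terms of
$$\Phi=\min\Bigl\{m,\ \sqrt{\frac{mn}{\epsilon}\ln\Bigl(e+\frac{n^2}{\epsilon m}\Bigr)},\ \frac{n^{3/2}}{\epsilon}\Bigr\},\qquad \gamma=\max\Bigl\{1,\ \frac{\ln n}{\ln(2+\epsilon m/n)}\Bigr\}.$$

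### 2.3 Cuts of undirected graphs

Store the weight of an edge $\{i,j\}$ with $i<j$ in $A_{ij}$, and give that edge the synthetic weight $H_{ij}+H_{ji}$. The weight between any two disjoint vertex sets is then preserved within $2\|H-A\|_\square$.

Conversely, view $A$ as a bipartite graph on $2n$ vertices. For sign vectors $x,y$, the number $x^{\mathsf T}Ay$ is the value of the cut $(x,-y)$ minus the value of the cut $(x,y)$. Answers to all cuts within $\alpha$ thus determine all these numbers within $2\alpha$. A real matrix $H$ that fits them best satisfies $\|H-A\|_\square\le4\alpha$. Our lower bounds allow arbitrary real outputs, so they apply to every way of answering all cut queries.

## 3 Multiplicative weights and its error bound

In this section $A$ is non-negative, $\|A\|_1\le\mu$, and $b=\ln(e+n^2/\mu)$. Later $A$ will be a rescaled input.

**Definition 3.1.** A *sampler* assigns a distribution $p_W$ on $\mathbb R^N$ to each symmetric $N\times N$ matrix $W$ with zero diagonal. It is *accurate* if $z\sim p_W$ always satisfies $\mathbb Ez_k^2\le1$ and $\mathbb Ez_k^4\le4$ for all $k$, and
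$$\mathbb E\,z^{\mathsf T}Wz\ge\max_{x\in\{\pm1\}^N}x^{\mathsf T}Wx-2N .$$

The algorithm first draws a *prior* $\Pi_{ij}=1+(A_{ij}+\xi_{ij})_+$, where the $\xi_{ij}$ are independent standard Laplace variables. Afterwards it sees $A$ only through a real matrix $B$, which is either $A$ or a noisy copy of it.

Its parameters are an integer $T\geq 1$ and a real $\eta>0$. Let $\lambda=\sqrt{b/T}$ and $\phi(v)=1+v+v^2/2$. We use $\phi$ in place of the exponential, as in Catoni [5], because $z$ may have heavy tails. Starting from $w_1=\Pi$, in each round $t=1,\dots,T$ the algorithm

1. sets $H_t=\mu w_t/(\mu+\|w_t\|_1)$,
2. draws $z_t\sim p_{W_t}$, where $W_t=\eta\,\mathrm{sym}(B-H_t)$, and
3. sets $w_{t+1,ij}=w_{t,ij}\,\phi(\lambda z_{t,i}z_{t,n+j})$.

It outputs $\bar H=\frac1T\sum_tH_t$. We call $(z_1,\dots,z_T)$ the *transcript*. Note that $H_t$ is a function of $\Pi$ and $z_1,\dots,z_{t-1}$ alone.

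**Lemma 3.1.** *With an accurate sampler,*
$$\mathbb E\|A-\bar H\|_\square\le7\mu\sqrt{b/T}+2n/\eta+3\,\mathbb E\|A-B\|_\square .$$

*Proof.* Add a dummy index whose weight is always $\mu$, and let $h_t$ be the probability vector proportional to the weights. Let $u$ be the probability vector that equals $A_{ij}/\mu$ at each $(i,j)$, and put $K_t=\mathrm{KL}(u\|h_t)$. Let $L_{t,ij}=z_{t,i}z_{t,n+j}$, with value $0$ at the dummy index.

Since $\phi(v)\phi(-v)=1+v^4/4\ge1$, we have $\ln\phi(v)\ge-\ln\phi(-v)\ge v-v^2/2$. Hence, with $a$ ranging over all indices,
$$\begin{aligned}K_{t+1}-K_t&=\ln\sum_ah_{t,a}\phi(\lambda L_{t,a})-\sum_au_a\ln\phi(\lambda L_{t,a})\\ &\le-\frac\lambda\mu(A-H_t)\bullet L_t+\frac{\lambda^2}2\sum_a(h_{t,a}+u_a)L_{t,a}^2 .\end{aligned}$$

Condition on $B$, $\Pi$ and the earlier rounds. The last term has expectation at most $4\lambda^2$. Since $z_t^{\mathsf T}W_tz_t=2\eta(B-H_t)\bullet L_t$, accuracy gives
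$$(B-H_t)\bullet\mathbb EL_t\ge\|B-H_t\|_\square-2n/\eta.$$
The variables $z_{t,k}$ lie in the unit ball of $L^2$, so (1) gives $|(A-B)\bullet\mathbb EL_t|\le2\|A-B\|_\square$. Therefore
$$(A-H_t)\bullet\mathbb EL_t\ge\|A-H_t\|_\square-3\|A-B\|_\square-2n/\eta .$$
Summing over $t$, and using $K_{T+1}\ge0$ and the convexity of the norm, we get
$$\mathbb E\|A-\bar H\|_\square\le\frac{\mu\,\mathbb EK_1}{\lambda T}+4\lambda\mu+\frac{2n}\eta+3\,\mathbb E\|A-B\|_\square .$$

Finally, $A_{ij}/\Pi_{ij}\le1+|\xi_{ij}|$ and $\mathbb E(\mu+\|\Pi\|_1)\le2\mu+2n^2$. Jensen's inequality gives $\mathbb EK_1\le\ln2+\ln(2+2n^2/\mu)\le3b$. ∎

### 3.1 The Ising sampler

The exponential mechanism [17] takes $p_W(z)\propto\exp(z^{\mathsf T}Wz/2)$ on $\{\pm1\}^N$. This distribution maximizes $\mathbb Ez^{\mathsf T}Wz/2$ plus the entropy. The entropy is at most $N\ln2$, so the sampler is accurate. However, it takes exponential time.

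### 3.2 The log-determinant sampler

For $d\in\mathbb R^N$, write $P=\mathrm{diag}(d)-W$. On the set where $P\succ0$, put $Y=P^{-1}$ and
$$\Psi_W(d)=\mathrm{Tr}(P)-\ln\det P .$$
This function is strictly convex, and it tends to infinity at the boundary of the set and at infinity.

The *log-determinant sampler* with parameter $\beta\in[4,\infty)$ draws $d$ with density proportional to $e^{-\beta\Psi_W(d)}$, draws $z\sim\mathcal N(0,Y)$, and returns only $z$. For $\beta=\infty$, it takes $d$ to be the minimizer of $\Psi_W$, and stationarity gives $Y_{kk}=1$ for all $k$. The case $\beta=\infty$ is essentially the sampler of [8].

For the analysis we need a slightly larger family. For $a>2$ and $r\in(0,\infty)^N$, define
$$Z_{a,r}(W)=\int_{P\succ0}(\det P)^a\,e^{-r^{\mathsf T}d}\,\mathrm dd .$$
The integral is finite, because $P\succ0$ implies $d_k>0$ and $\det P\le\prod_kd_k$. Let $\nu_{a,r}$ be the corresponding probability distribution of $d$. The sampler uses $\nu_{\beta,\beta\mathbf 1}$.

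**Lemma 3.2.** *Under $\nu_{a,r}$, the variable $1/Y_{kk}$ has the Gamma distribution with shape $a+1$ and rate $r_k$, and it is independent of $d_k-1/Y_{kk}$. In particular, for every $W$,*
$$\mathbb EY_{kk}=\frac{r_k}a,\qquad\mathbb EY_{kk}^2=\frac{r_k^2}{a(a-1)} .$$

*Proof.* Fix all coordinates of $d$ except $d_k$. Let $Q\succ 0$ be $P$ without its $k$-th row and column, and let $v$ be the $k$-th column of $P$ without its diagonal entry. The Schur complement $\sigma=d_k-v^{\mathsf T}Q^{-1}v$ equals $1/Y_{kk}$. Moreover $\det P=\sigma\det Q$, and $P\succ0$ if and only if $\sigma>0$. So the conditional density of $\sigma$ is proportional to $\sigma^ae^{-r_k\sigma}$ on $(0,\infty)$, while $d_k-\sigma$ depends only on the fixed coordinates. ∎

**Lemma 3.3.** *The log-determinant sampler is accurate for every $\beta\in[4,\infty]$.*

*Proof.* Let $\beta$ be finite. Lemma 3.2 gives $\mathbb Ez_k^2=\mathbb EY_{kk}=1$ and $\mathbb Ez_k^4=3\beta/(\beta-1)\le4$. From $P\bullet Y=N$ we get $W\bullet Y=\sum_k(d_k-1/Y_{kk})Y_{kk}$. By independence,
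$$\mathbb E\,z^{\mathsf T}Wz=\sum_k\mathbb E(d_k-1/Y_{kk})=\mathbb E\sum_kd_k-N(1+1/\beta).$$
Since $P\succ0$, we have $\sum_kd_k\ge x^{\mathsf T}Wx$ for every sign vector $x$. For $\beta=\infty$ the same computation applies with $Y_{kk}=1$. ∎

## 4 Lower bounds

Before analyzing privacy, we show that error $\Omega(\Phi)$ is unavoidable. The proof applies a packing argument (cf. [13]) to one heavy edge at a time.

**Lemma 4.1.** *Let $\ell\ge1$ and $q\ge128$ be integers with $\ell q\le n$. Let $0<g\le(\ln q)/(2\epsilon)$ and $\delta\le\epsilon/n$. Consider the matrices with at most $n\ell$ non-zero entries, each in $[0,g]$. Every algorithm with real output that is $(\epsilon,\delta)$-DP on these matrices has error at least $ng\sqrt\ell/4$ on them.*

*Proof.* In each row take $\ell$ disjoint blocks of $q$ positions. Let $A$ have one entry equal to $g$ in each block, at independent uniform positions, and zeros elsewhere. Decode a block as the position of the largest entry of $H$ in it.

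Fix a block and all entries outside it. Let $\Pr_j$ refer to the input with the heavy entry at position $j$, and $\Pr_0$ to the input in which the block is empty. These inputs are $\lceil g\rceil$ steps apart, and $e^{\epsilon\lceil g\rceil}\le e\sqrt q$. By group privacy,
$$\Pr\nolimits_j[\text{decode }j]\le e\sqrt q\,\bigl(\Pr\nolimits_0[\text{decode }j]+\delta/\epsilon\bigr).$$
Averaging over $j$, the block is decoded correctly with probability at most $2e/\sqrt q\le1/2$.

A wrongly decoded block contributes at least $g^2/2$ to the squared Euclidean norm of its row of $M=H-A$. If row $i$ has $F_i\le\ell$ such blocks, then $\|M_i\|_2\ge g\sqrt{F_i/2}\ge gF_i/\sqrt{2\ell}$. For a uniform sign vector $y$, Khintchine's inequality [20] gives
$$\|M\|_\square\ge\mathbb E_y\sum_i|\langle M_i,y\rangle|\ge\frac1{\sqrt2}\sum_i\|M_i\|_2 .$$
The lemma follows from $\mathbb EF_i\ge\ell/2$. ∎

**Theorem 4.1.** *Let $n\ge128$ and $\delta\le\epsilon/n$. Every $(\epsilon,\delta)$-DP algorithm for the problem $(n,m)$ has error at least $\Phi/256$. If $n\le m\le n^2/128$, the error is $\Omega(\min\{m,\sqrt{mn\ln(n^2/m)/\epsilon}\})$ even on inputs with entries in $\{0,1\}$.*

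*Proof.* Put $D=\epsilon m/n$ and $b=\ln(e+n/D)$, so that $\Phi=\frac n\epsilon\min\{D,\sqrt{Db},\sqrt n\}$. Apply Lemma 4.1 with
$$\ell=\max\{1,\lfloor\min\{D/b,\,n/128\}\rfloor\},\qquad q=\lfloor n/\ell\rfloor,\qquad\epsilon g=\min\{D/\ell,\ \tfrac12\ln q\}.$$
The total weight is $n\ell g\le m$. If $D\le1$, then $\ell=1$ and $\epsilon g=D$, so the error is at least $m/4$.

If $D>1$, then $\ell\le D$ and $q\ge\max\{128,n/(2D)\}$, which gives $\ln q\ge b/2$. Also $\frac12\min\{D/b,n/128\}\le\ell\le\max\{1,D/b\}$. Thus
$$\epsilon g\sqrt\ell\ge\min\{D/\sqrt\ell,\ b\sqrt\ell/4\}\ge\tfrac1{64}\min\{D,\sqrt{Db},\sqrt n\},$$
which proves the first claim.

For the second claim, take
$$q=\lfloor n^2/m\rfloor,\qquad g=\lfloor\min\{m/n,(\ln q)/(2\epsilon)\}\rfloor,\qquad \ell=\lfloor m/(ng)\rfloor.$$
Since $\ell qg\le n$, we can replace each column used in Lemma 4.1 by a group of $g$ columns, and each heavy entry by $g$ ones. The empty block is still $g$ steps away. Summing the columns within each group does not increase $\|\cdot\|_\square$. So the same proof gives error at least $ng\sqrt\ell/4=\Omega(\sqrt{mng})$. ∎

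## 5 Main results

We first give a general condition under which a mechanism can be made purely private. We then verify it for the log-determinant sampler.

### 5.1 A general theory

**Definition 5.1.** Let $\{f_B\}$, $B\in\mathbb R^{n\times n}$, be probability densities with respect to a common measure, and let $G$ be a set of outputs. The family is *$s$-semi-convex on $G$* if, for every $y\in G$, the function $B\mapsto\ln f_B(y)$ is twice continuously differentiable and
$$\frac{\partial^2}{\partial B_{ij}^2}\ln f_B(y)\ge-s\qquad\text{for all }B,i,j .$$

Pure privacy is a bound on the first derivative of the log-likelihood. In our algorithm the first derivative can be as large as $T\eta$, whereas the second is of order $T\eta^2$. The next lemma shows that it is enough to control the second.

A common way to obtain pure privacy is to randomize the output (see [14]), which requires $\delta$ to be smaller than the reciprocal of the number of outputs. Here we randomize each entry of the input. This is related in spirit to [9], which takes a penalized maximum of likelihoods over nearby inputs. A mixture has the advantage that it can be sampled directly.

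**Lemma 5.1 (Main lemma).** *Let $b\ge1$. Suppose that $\{f_B\}$ is $(1/b)$-semi-convex on $G$, and that $G$ has probability at least $1/2$ under every $f_B$. On input $A$, draw an $e^{-b}$-sparse Laplace matrix $\Xi$ and then $y\sim f_{A+\Xi}$, repeating both steps until $y\in G$. Then, for all $A$, $A'$ and $S$,*
$$\Pr\nolimits_A[y\in S]\le e^{6\|A-A'\|_1}\Pr\nolimits_{A'}[y\in S].$$
*Moreover, the expectation of any non-negative function of $y$ is at most twice its expectation in a single trial.*

*Proof.* Let $\rho=e^{-b}$. Fix $y\in G$, a position $(i,j)$, and all other entries of $B$. Write $f(s)$ for $f_B(y)$ at $B_{ij}=s$, and put
$$F(s)=\frac12\int e^{-|v-s|}f(v)\,\mathrm dv,\qquad h=(1-\rho)f+\rho F .$$
We claim that
$$h(s)\le e^{3|s-s'|}h(s')\qquad\text{for all }s,s'. \tag{2}$$
If $F$ is infinite at one point, it is infinite everywhere and (2) is trivial. Otherwise $\ln F$ is 1-Lipschitz, so $|F'|\le F$ almost everywhere.

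Fix $s$ and let $a=|(\ln f)'(s)|$. At distance $v$ from $s$, in the direction in which $f$ increases at $s$, semi-convexity shows that $f$ is at least $f(s)\exp(av-v^2/(2b))$. Suppose that $a\ge3$. For $v\in[b,2b]$ we have $av-v^2/(2b)-v\ge(a-2)b$. Integrating over this interval only, we get
$$\rho F(s)\ge\frac b2\,e^{(a-3)b}f(s)\ge\frac{a-2}2f(s).$$
Hence $|f'(s)|\le3f(s)+2\rho F(s)$, and this is also true when $a<3$. Therefore, almost everywhere,
$$|h'|\le(1-\rho)(3f+2\rho F)+\rho F\le3h.$$
Since $h$ is locally Lipschitz, (2) follows.

Let $\bar f_A(y)=\mathbb E_\Xi f_{A+\Xi}(y)$. Average (2) over the other entries of $\Xi$, and change the entries of $A$ one at a time. This gives $\bar f_A(y)\le e^{3\|A-A'\|_1}\bar f_{A'}(y)$ for all $y\in G$. The output has density $\bar f_A/\int_G\bar f_A$ on $G$, and the denominator also changes by a factor of at most $e^{3\|A-A'\|_1}$. The last assertion holds because the denominator is at least $1/2$. ∎

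### 5.2 Semi-convexity of the log-determinant sampler

For $k\ne l$, let $L=e_ke_l^{\mathsf T}+e_le_k^{\mathsf T}$. Every $Y\succ0$ satisfies
$$\mathrm{Tr}(YLYL)=2Y_{kl}^2+2Y_{kk}Y_{ll}\le2(Y_{kk}^2+Y_{ll}^2). \tag{3}$$
Thus the curvature of the log-determinant in a sparse direction is controlled by diagonal entries, however large the eigenvalues of $Y$ are. This is a dual form of the strong convexity with respect to sparse loss matrices shown by Christiano [6] and by Moridomi, Hatano and Takimoto [18]. We combine it with Lemma 3.2, which controls the diagonal even after conditioning on $z$.

For finite $\beta$, put $\kappa_k(z)=1+z_k^2/(2\beta)$.

**Lemma 5.2.** *For $\beta\in[4,\infty)$ and all $W$ and $z$, the density of the log-determinant sampler satisfies*
$$\frac{\mathrm d^2}{\mathrm ds^2}\ln p_{W+sL}(z)\ge-3\beta\bigl(\kappa_k(z)^2+\kappa_l(z)^2\bigr).$$

*Proof.* For $a>2$, extend $(\det P)^a$ by zero outside the positive definite cone. Inside the cone, its derivatives of order at most two are polynomials times $(\det P)^{a-2}$. So the extension is twice continuously differentiable with polynomial growth, and $Z_{a,r}$ can be differentiated twice under the integral.

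Let $\psi(s)=a\ln\det(\mathrm{diag}(d)-W-sL)$. With expectations under $\nu_{a,r}$ for the matrix $W+sL$,
$$\frac{\mathrm d^2}{\mathrm ds^2}\ln Z_{a,r}(W+sL)=\mathbb E\psi''+\mathrm{Var}(\psi')\ge-a\,\mathbb E\,\mathrm{Tr}(YLYL)\ge-\frac{2(r_k^2+r_l^2)}{a-1}. \tag{4}$$
The last step uses (3) and Lemma 3.2.

Integrating the Gaussian density over $d$, we obtain
$$p_W(z)=(2\pi)^{-N/2}\,e^{z^{\mathsf T}Wz/2}\,\frac{Z_{\beta+1/2,\ \beta\kappa(z)}(W)}{Z_{\beta,\beta\mathbf 1}(W)} .$$
The exponent $z^{\mathsf T}Wz/2$ is linear in $W$. The integrand of the denominator is jointly log-concave in $(d,W)$. Marginals of log-concave functions are log-concave [19], so $-\ln Z_{\beta,\beta\mathbf 1}$ is convex. It remains to apply (4) to the numerator and to note that $2\beta^2/(\beta-1/2)\le3\beta$. ∎

The bound depends on the output but not on $W$. Hence we can define the good transcripts without reference to the data:
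$$G=\Bigl\{(z_1,\dots,z_T):\ \sum_{t=1}^T\kappa_k(z_t)^2\le32T\ \text{ for every }k\Bigr\}.$$

**Lemma 5.3.** *Let $\max\{3,\ln(4N)\}\le T\le4N$ and $\beta=8\ln(4N)/\ln T$. For every $B$, $\Pi$ and $\eta$, the transcript lies in $G$ with probability at least $1/2$.*

We prove this lemma in Appendix A.

**Proposition 5.1.** *Let $T$ and $\beta$ be as in Lemma 5.3, and let $\eta=(192\beta bT)^{-1/2}$. For every fixed $\Pi$, the densities of the transcript satisfy the assumptions of Lemma 5.1.*

*Proof.* The density is $\prod_tp_{\eta\,\mathrm{sym}(B-H_t)}(z_t)$. For a fixed transcript, the matrices $H_t$ do not depend on $B$. By Lemma 5.2, the second derivative of the logarithm in $B_{ij}$ is at least
$$-3\beta\eta^2\sum_t\bigl(\kappa_i(z_t)^2+\kappa_{n+j}(z_t)^2\bigr).$$
On $G$ this is at least $-192\beta\eta^2T=-1/b$. ∎

### 5.3 The zero-temperature case

When $T=n^{o(1)}$, the parameter $\beta$ above is not constant, and the error grows with it. For $\delta>0$ we avoid this loss by taking $\beta=\infty$. The next lemma sharpens the privacy analysis of [8]. Its first step is again the strong convexity of [6, 18], for which we give a direct proof.

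**Lemma 5.4.** *Let $\beta=\infty$, $\Lambda\ge1$ and $\eta=1/(16\sqrt{\Lambda(T+\Lambda)})$, and fix $\Pi$. If $\|B-B'\|_1\le\Delta\le1$, then every set $S$ of transcripts satisfies $\Pr_B[S]\le e^\Delta\Pr_{B'}[S]+\Delta e^{-\Lambda}$.*

*Proof.* Fix a round and the transcript before it. Let $W,P,Y$ and $W',P',Y'$ correspond to $B$ and $B'$, so that $\|W-W'\|_1\le\theta:=2\eta\Delta$. Put $U=Y'-Y$ and
$$J=(P-P')\bullet U=\|P^{1/2}UP'^{1/2}\|_{\rm Fr}^2 .$$
The vectors $Y^{1/2}e_k$ and $Y'^{1/2}e_l$ have unit length, so $|U_{kl}|\le\sqrt J$. Since $U$ has zero diagonal, $J=(W'-W)\bullet U\le\theta\sqrt J$. Thus $J\le\theta^2$.

Let $s=2\Lambda/\Delta\ge2$, so that $s\theta=4\eta\Lambda\le1/4$. Let $\sigma_k$ be the eigenvalues of $Y^{1/2}P'Y^{1/2}$. Then $J=\sum_k(\sigma_k-1)^2/\sigma_k$. It follows that $\sigma_k\le2$ and $\sum_k(\sigma_k-1)^2\le2\theta^2$.

Under $B$, the log-likelihood ratio of this round is distributed as
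$$X_t=\tfrac12\sum_k\bigl((\sigma_k-1)g_k^2-\ln\sigma_k\bigr),$$
where the $g_k$ are independent standard normal variables. Its mean is at most $J/2$, because $\ln\sigma\ge1-1/\sigma$. We also have $\ln\mathbb Ee^{v(g_k^2-1)}\le2v^2$ for $|v|\le1/4$. Therefore, conditionally on the past,
$$\ln\mathbb Ee^{sX_t}\le s\theta^2/2+s^2\theta^2\le2s^2\theta^2.$$
So $X=\sum_tX_t$ satisfies $\mathbb Ee^{sX}\le\exp(32T\eta^2\Lambda^2)\le e^\Lambda$, and
$$\Pr\nolimits_B[S]-e^\Delta\Pr\nolimits_{B'}[S]\le\mathbb E(1-e^{\Delta-X})_+\le\mathbb E(X-\Delta)_+\le\frac1s\mathbb Ee^{s(X-\Delta)}\le\Delta e^{-\Lambda}.\qquad∎$$

### 5.4 Optimal error bounds

**Theorem 5.1 (Main theorem).** *The problem $(n,m)$ admits*

*(a) an $\epsilon$-DP polynomial-time algorithm with error $O(\gamma^{1/4}\Phi)$;*

*(b) for every constant $c\ge1$, an $(\epsilon,\epsilon n^{-c})$-DP polynomial-time algorithm with error $O(\Phi)$;*

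*(c) an $\epsilon$-DP exponential-time algorithm with error $O(\Phi)$.*

*Proof.* Multiply the input by $\Delta=\epsilon/7$, and divide the output by $\Delta$ at the end. Neighboring inputs are now within distance $\Delta$. Put $\mu=\Delta m$, $D=\mu/n$ and $b=\ln(e+n/D)$. In the new scale, $\Phi$ becomes $\Theta(\min\{\mu,\sqrt{\mu nb},n^{3/2}\})$.

Two simple algorithms cover the extreme cases. The zero matrix has error at most $\mu$. The algorithm of [10] adds standard Laplace noise to every entry and returns the nearest non-negative matrix in $\|\cdot\|_{\rm sdp}$. By (1) and Lemma 2.1, its error is $O(n^{3/2})$. The better of the two proves the theorem if $n<8$ or $D>n$.

So let $n\ge8$ and $D\le n$, in which case $\sqrt{\mu nb}=O(n^{3/2})$. If $D<b$, the zero matrix is again sufficient. We may thus assume that $b\le D\le n$, and the target error is $\sqrt{\mu nb}$. In all three algorithms, the prior $\Pi$ is drawn once and is $\Delta$-DP.

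(a) If $D<b\sqrt\gamma$, then $\mu\le\gamma^{1/4}\sqrt{\mu nb}$ and we output zero. Otherwise let $T=\lceil4D/\sqrt\gamma\rceil$, so that $4\le T\le4n$.

We check that $T\ge2\ln n$. If $D\le\sqrt n$, this follows from $T\ge4b$. If $D>\sqrt n$, it follows from $\gamma\le2$. Since $2\ln n\ge\ln(4N)$, Lemma 5.3 applies. Moreover $\gamma\le2\ln n\le T$, and so
$$2+\epsilon m/n=2+7D\le2+\tfrac74T^{3/2}\le T^2.$$
Consequently $\beta=8\ln(4N)/\ln T\le32\gamma$.

Generate the transcript by the procedure of Lemma 5.1, with $\eta$ as in Proposition 5.1. The transcript is $6\Delta$-DP for each fixed $\Pi$, so the algorithm is $\epsilon$-DP. Since $e^{-b}n^2\le\mu$ and $n\le\mu$, Lemmas 2.1, 3.1 and 5.1 bound the error by
$$2\Bigl(7\mu\sqrt{b/T}+2n\sqrt{192\beta bT}+12\sqrt{\mu n}\Bigr)=O\bigl(\gamma^{1/4}\sqrt{\mu nb}\bigr).$$

(b) If $D>\sqrt n$, then $\gamma\le2$ and we use (a). Otherwise take $B=A$, $\beta=\infty$, $T=\lceil D\rceil$ and $\Lambda=c\ln n$, with $\eta$ as in Lemma 5.4. The algorithm is $(2\Delta,\Delta n^{-c})$-DP. Since $\Lambda\le2cb\le2cD$, Lemma 3.1 bounds the error by
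$$7\mu\sqrt{b/T}+32n\sqrt{\Lambda(T+\Lambda)}=O\bigl(c\sqrt{\mu nb}\bigr).$$

(c) Use the Ising sampler with $T=\lceil D\rceil$ and $\eta=(bT)^{-1/2}$. In each round, the second derivative of the log-likelihood in $B_{ij}$ is $-\eta^2\,\mathrm{Var}(z_iz_{n+j})\ge-\eta^2$. So Lemma 5.1 applies with $G$ the set of all transcripts. As in (a), the algorithm is $\epsilon$-DP, and its error is $O(\sqrt{\mu nb})$.

Appendix B shows that (a) and (b) can be run in polynomial time with the stated privacy. ∎

By Theorem 4.1, the optimal error is therefore $\Theta(\Phi)$ for all $n\ge128$ and $0\le\delta\le\epsilon/n$. Part (a) attains it whenever $\epsilon m\ge n^{1+\Omega(1)}$. For example, take $\epsilon=1$ and $m=n^{3/2}$. Then the optimal error is $\Theta(n^{5/4}\sqrt{\ln n})$, even for unweighted graphs, and it is attained in polynomial time with $\delta=0$.

The theorem also settles the case where only the number of edges is bounded. As in [15], the heavy edges are removed first.

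**Corollary 5.1.** *Let $128\le n\le m_0\le n^2$ and $0\le\delta\le\epsilon/n$. On non-negative matrices with at most $m_0$ non-zero entries, the optimal error is*
$$\Theta\bigl(\sqrt{m_0n}\,\ln(en^2/m_0)/\epsilon\bigr).$$
*It is attained in polynomial time if $\delta\ge\epsilon n^{-O(1)}$ or $m_0\ge n^{1+\Omega(1)}$.*

*Proof.* For the lower bound, use Lemma 4.1 with $\ell=\lfloor\min\{m_0/n,n/128\}\rfloor$, $q=\lfloor n/\ell\rfloor$ and $g=(\ln q)/(2\epsilon)$.

For the upper bound, let $\epsilon'=\epsilon/3$, $\tau=\ln(n^2/m_0)/\epsilon'$ and $m=m_0(\tau+2/\epsilon')$. Release $\hat A_{ij}=(A_{ij}+\xi_{ij}/\epsilon'-\tau)_+$ with standard Laplace $\xi_{ij}$. This is $\epsilon'$-DP.

The residual $R=A-\hat A$ satisfies $|R_{ij}|\le\tau+|\xi_{ij}|/\epsilon'$ on the support of $A$, and $|R_{ij}|=(\xi_{ij}/\epsilon'-\tau)_+$ elsewhere. These bounds are independent, and their sum has mean at most $m$ and variance at most $2m_0/\epsilon'^2$. Hence $\mathbb E(\|R\|_1-m)_+\le\sqrt{2m_0}/\epsilon'$.

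Scale each of the positive and negative parts of $R$ down to total weight $m$ if necessary. This map is 2-Lipschitz in $\|\cdot\|_1$. We may therefore release one half of each part by Theorem 5.1 with privacy $(\epsilon/3,\delta/3)$, and double the results. Together with $\hat A$, they give an estimate of $A$ with error $O(\Phi+\sqrt{m_0}/\epsilon)$, which is of the claimed order. Finally, return the nearest non-negative matrix in $\|\cdot\|_{\rm sdp}$. ∎

## 6 Conclusion

We determined the additive error of private cut release up to constant factors, and showed that it is the same for pure privacy as for every $\delta\le\epsilon/n$. The efficient pure algorithm rests on two facts. Hiding a random diagonal makes the log-likelihood of the log-determinant sampler semi-convex, and semi-convexity gives pure privacy after a sparse perturbation of the input.

Three problems remain open: (i) removing the factor $\gamma^{1/4}$ from Theorem 5.1(a) when $\epsilon m=n^{1+o(1)}$, (ii) finding the optimal error for $\delta>\epsilon/n$, and (iii) reducing the running time, which is a large polynomial.

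## Appendix A: Proof of Lemma 5.3

Fix $k$ and let $X_t=\kappa_k(z_t)^2$. By Lemma 3.2, conditionally on the past, $\kappa_k(z_t)$ is distributed as $1+\Gamma'/\Gamma$. Here $\Gamma'$ and $\Gamma$ are independent Gamma variables with rate 1 and shapes $1/2$ and $\beta+1$. This distribution does not depend on $W_t$, so $X_1,\dots,X_T$ are independent.

The variable $\Gamma'$ is stochastically dominated by a standard exponential variable. Thus, for $u\ge1$,
$$\Pr[\kappa_k(z_t)>u]\le\mathbb Ee^{-(u-1)\Gamma}=u^{-(\beta+1)}.$$
It follows that $\Pr[X_t>u]\le u^{-\beta/2}$ and $\mathbb EX_t^{\beta/4}\le2$. Since $T\le4N$, we have $\beta\ge8$, and so
$$\Pr[\max\nolimits_tX_t>T]\le T^{1-\beta/2}\le T^{-\beta/8}=\frac1{4N}.$$

Let $\tilde X_t=\min\{X_t,T\}$ and $\theta=\ln(4N)/T=\beta\ln T/(8T)$, which is at most 1. The function $(\ln x)/x$ decreases on $[e,\infty)$. Hence $e^{\theta x}\le e^ex^{\beta/8}$ for $1\le x\le T$. Using $e^v\le1+ve^v$ and $1+\beta/8\le\beta/4$, we get
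$$\mathbb Ee^{\theta\tilde X_t}\le1+\theta e^e\,\mathbb EX_t^{\beta/4}\le e^{31\theta}.$$
Markov's inequality gives $\Pr[\sum_t\tilde X_t>32T]\le e^{-\theta T}=1/(4N)$. So the condition for $k$ fails with probability at most $1/(2N)$, and a union bound over $k$ completes the proof. ∎

## Appendix B: Polynomial-time implementation

We work in the scale used in the proof of Theorem 5.1, where $\mu\le n^2$ and $T\le4n$. We first simulate the algorithms within total variation distance $\zeta$ in time $\mathrm{poly}(n,\ln(1/\zeta))$. We then restore the exact privacy guarantee.

**The case $\beta=\infty$.** The minimization of $\Psi_W$ is a convex program, which can be solved within $\zeta^2$ in time polynomial in $N$, $\|W\|_1$ and $\ln(1/\zeta)$. Let $\tilde Y$ come from such a solution. Since $Y_{kk}=1$ at the minimizer, the optimality gap equals $2\,\mathrm{KL}(\mathcal N(0,Y)\|\mathcal N(0,\tilde Y))$. By Pinsker's inequality, the two Gaussians are within total variation distance $\zeta$.

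**The case of finite $\beta$.** We use the following consequence of [16]. Suppose that a convex body in $\mathbb R^N$ has diameter at most $R$ and contains a given unit cube. Suppose that $\psi$ is a convex function on it with values in $[0,R]$, and that both are given by oracles. Then the density proportional to $e^{-\psi}$ can be sampled within total variation distance $\zeta$ in time $\mathrm{poly}(N,R,\ln(1/\zeta))$.

Let $w=\|W\|_1$ and $\psi=\beta\Psi_W$. On the cube $[w+1,w+2]^N$ we have $\psi\le R_0:=\beta N(w+2)$. Since $x-\ln x\ge x/2$ and $\beta\ge4$, we have $\psi\ge2\sum_kd_k$ on the whole domain, and hence $\int e^{-\psi/2}\le1$. The convex set $\{\psi\le2R_0+2\ln(1/\zeta)\}$ therefore contains the cube, has polynomial diameter, and has probability at least $1-\zeta$. We apply the cited result to this set.

With probability $1-\zeta$, the procedure of Lemma 5.1 stops within $O(\ln(1/\zeta))$ trials, and all its Laplace variables are $O(\ln(n/\zeta))$ in absolute value. On this event every $\|W_t\|_1$ is polynomially bounded. Off this event we stop and output zero. Dividing $\zeta$ by a polynomial accounts for all calls to the sampler.

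**Restoring privacy.** For the zero-temperature algorithm, take $\zeta=\Delta n^{-c}$. This increases $\delta$ by at most $(1+e^\epsilon)\zeta\le4\zeta$, which is within the budget.

Closeness in total variation does not by itself preserve pure privacy (see [3]), so for (a) we use a standard mixing step. Round the entries of the output down to multiples of $n^{-2}$. This adds at most 1 to the error, and the output now lies in a set $\mathcal O\subset[0,\mu]^{n\times n}$ with $|\mathcal O|\le(n^4+1)^{n^2}$.

Let $\omega=n^{-4}$ and $\zeta=\epsilon\omega/(4|\mathcal O|)$, so that $\ln(1/\zeta)$ is polynomial. For neighboring inputs, the simulated algorithm satisfies
$$\Pr\nolimits_A[o]\le e^\epsilon\Pr\nolimits_{A'}[o]+(1+e^\epsilon)\zeta\qquad\text{for every }o\in\mathcal O .$$
With probability $\omega$, replace its output by a uniform element of $\mathcal O$. Since $(1+e^\epsilon)\zeta\le(e^\epsilon-1)\omega/|\mathcal O|$, the resulting algorithm is $\epsilon$-DP. The error increases by at most $\omega(n^2+1)\mu\le2$. ∎
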